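# The Krylov hull

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the statistical inverse problem $Y=Af+\epsilon\xi$, the penalized blockwise Stein's rule is known to mimic the best deterministic monotone filter. We construct a Stein's rule that competes with a nonlinear oracle. This oracle knows both $f$ and the noise, and may run any first-order method, with any step sizes, momenta and number of iterations. Conjugate gradients with ideal stopping is a special case. For every Hilbert–Schmidt operator, every signal and every $\gamma\in(0,1]$, we obtain an oracle inequality with leading constant $1+\gamma$ and remainder of order $\epsilon^2(T/\gamma)\log(eT/\gamma)$, where $T$ is the total step length. This order is optimal. For nonnegative coefficients and mildly ill-posed problems the remainder is absorbed, and the inequality is sharp without any restriction on $T$. The main tool is an estimator of the projection of the signal on a Krylov space generated by the data themselves. Its error has the same order as for a fixed space.

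## 1. Introduction

Let $A:H\to K$ be an injective compact operator between Hilbert spaces. We observe

$$Y=Af+\epsilon\xi, \tag{1.1}$$

where $\xi$ is a Gaussian white noise and $\epsilon>0$ is known. Let $(b_k,\phi_k,\psi_k)$ be the singular system of $A$, with a finite or countable index set. Setting $\theta_k=\langle f,\phi_k\rangle$ and $x_k=b_k^{-1}\langle Y,\psi_k\rangle$, we obtain

$$x_k=\theta_k+\sigma_k\xi_k,\qquad \sigma_k=\epsilon b_k^{-1}, \tag{1.2}$$

with independent standard Gaussian $\xi_k$. We identify $f$ with $\theta\in\ell^2$, and we multiply sequences coordinatewise. A filter $\lambda$ thus defines the estimator $\lambda x$.

Oracle inequalities with leading constant close to one are available for many families of deterministic filters: finite families [5], projections [4], ordered smoothers [9] and monotone filters [6]. The last family is handled by the penalized blockwise Stein's rule. Marteau [15] explained this rule through the risk hull principle of [4]. A hull controls the loss simultaneously over a family, and so remains valid for a filter that depends on the data. This suggests that a Stein's rule could compete with nonlinear methods as well.

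The question matters because the fastest iterative methods are not deterministic monotone filters. Momentum produces oscillating filters. Conjugate gradients produce filters that are random and may be very large at some eigenvalues. We treat all these methods together. A *first-order method* is an iteration

$$f_0=0,\qquad f_{l+1}=f_l+\sum_{i=0}^{l+1}h_{l,i}\,A^\star(Y-Af_i),\qquad l=0,\dots,m-1. \tag{1.3}$$

The implicit coefficients $h_{l,l+1}$ are nonnegative. The other coefficients and the number $m$ of steps are arbitrary. For such an array $h$, put

$$\hat\theta_h=f_m,\qquad \ell_h=\|\hat\theta_h-\theta\|^2,\qquad T(h)=\max\Big(1,\sum_{l,i}|h_{l,i}|\Big).$$

Let $\mathcal H$ be the set of all arrays and $\mathcal H_+$ the set of nonnegative ones. Landweber iteration, steepest descent, the heavy ball, Nesterov's method, conjugate gradients and iterated Tikhonov regularization all correspond to arrays in $\mathcal H_+$, possibly random.

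The gradient $A^\star Y$ belongs to $H$ only when $A$ is Hilbert–Schmidt. After rescaling $A$ and $\epsilon$, this is the following condition, which is in force throughout.

**Assumption A1**: *The singular values satisfy $\sum_k b_k^2\le1$.*

Write $\Psi(u)=u\log(eu)$. Our main result is that one estimator $\theta^\star$ satisfies, for all $\theta\in\ell^2$,

$$\mathbb E_\theta\sup_{h\in\mathcal H,\ 0<\gamma\le1}\Big\{\|\theta^\star-\theta\|^2-(1+\gamma)\ell_h-C\epsilon^2\Psi\big(T(h)/\gamma\big)\Big\}\le0, \tag{1.4}$$

where $C$ is an absolute constant. Since the supremum is inside the expectation, $h$ may depend on both $\theta$ and $\xi$. The remainder is already necessary for competing with the zero estimator and a single gradient step.

The deterministic theory of conjugate gradients is presented in [10]. With random noise, convergence rates are proved in [3]. Hucker and Reiß [11] obtain an oracle-type inequality for the prediction error and optimal rates for the reconstruction error. In regression, [12] compares monotone spectral filters with principal component regression, and [14] fits polynomial filters in a Krylov space by a leave-one-out criterion. To our knowledge, no sharp inequality in the reconstruction norm was known against an oracle that chooses the coefficients in (1.3).

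Section 2 constructs $\theta^\star$, and Section 3 states the hull. Section 4 derives (1.4), a selection rule for iterates, and sharp inequalities. Section 5 proves optimality and shows that $\theta^\star$ can be strictly better than the oracle. The longer proofs are in Section 6. The letter $C$ denotes absolute constants, unless a dependence is indicated.

## 2. A penalized Stein's rule on Krylov blocks

On each block, the classical Stein's rule estimates the projection of $\theta$ on the line spanned by the data. We first replace this line by a space of any dimension.

Let $z\sim\mathcal N(\mu,I_n)$ and let $V\subset\mathbb R^n$ be a deterministic linear space of filters, of dimension $d\ge1$. Let $P$ be the orthogonal projector on the random space $Vz=\{\lambda z:\lambda\in V\}$. Define

$$\chi(t)=\Big(\frac{1-2t+3t^2}{1+t^2}\Big)^{1/2},\qquad 
\mathcal I(v)=\int_{Vz}e^{\langle u,z-v\rangle-\frac32\|u\|^2}\prod_{k=1}^n\chi(u_k/z_k)\,du, \tag{2.1}$$

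where $du$ is the Euclidean volume on $Vz$. We have $1/2\le\chi^2\le4$, so $\mathcal I$ is finite, strictly convex and coercive on $Vz$. Denote by $\hat\mu$ its minimizer on $Vz$. Since $\log\chi(t)=-t+O(t^2)$, the product in (2.1) acts as a softly truncated version of the trace correction in Stein's unbiased risk estimate.

**Theorem 1.** *For all $n$, $V$ and $\mu$,*

$$\mathbb E\exp\big(\|\hat\mu-P\mu\|^2/24\big)\le9^d. \tag{2.2}$$

*Consequently,*

$$\mathbb E\|\hat\mu-\mu\|^2\le\mathbb E\min_{\lambda\in V}\|\lambda z-\mu\|^2+53\,d.$$

This is a linear aggregation result for diagonal estimators; see [2], [7] and [16] for the aggregation of affine estimators. Three features are needed below: the benchmark is the realized loss, the filters are unbounded, and no logarithm appears.

We now divide the spectrum into the bands

$$I_j=\{k:2^{-j-1}<b_k^2\le2^{-j}\},\qquad j\ge0.$$

Empty bands are ignored. Let $P_{j,d}$ be the orthogonal projector on the Krylov space

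$$\mathcal K_{j,d}=\big\{\big(p(b_k^2)\,x_k\mathbf 1_{\{k\in I_j\}}\big)_k:\ p\text{ a polynomial of degree}<d\big\}.$$

Set $d_{j,0}=0$ and $P_{j,0}=0$. For $i\ge1$, set

$$d_{j,i}=(j+1)2^i,\qquad Q_{j,i}=P_{j,d_{j,i}}-P_{j,d_{j,i-1}}.$$

The ranges of the $Q_{j,i}$ are mutually orthogonal. They are our blocks.

For each $(j,i)$, apply Theorem 1 with $z=(x_k/\sigma_k)_{k\in I_j}$ and

$$V=\{(\sigma_k^2p(b_k^2))_{k\in I_j}:\deg p<d_{j,i}\}.$$

Put $\tilde\theta_{j,i}=Q_{j,i}(\sigma\hat\mu)$. Here $\mu=\theta/\sigma$ and $Vz=\sigma\mathcal K_{j,d_{j,i}}$. For $u\in\mathcal K_{j,d_{j,i}}$ we have $\langle u,\sigma\hat\mu-\theta\rangle=\langle\sigma u,\hat\mu-P\mu\rangle$, and $\sigma_k^2\le2^{j+1}\epsilon^2$ on $I_j$. Hence

$$\|\tilde\theta_{j,i}-Q_{j,i}\theta\|^2\le2^{j+1}\epsilon^2\zeta_{j,i},\qquad\text{where}\quad \mathbb E_\theta e^{\zeta_{j,i}/24}\le9^{d_{j,i}}. \tag{2.3}$$

Our estimator is

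$$\theta^\star=\sum_{j\ge0,\,i\ge1}\Big(1-\frac{\mathrm{pen}_{j,i}}{\|\tilde\theta_{j,i}\|^2}\Big)_+\tilde\theta_{j,i},\qquad \mathrm{pen}_{j,i}=1280\,\epsilon^22^jd_{j,i}. \tag{2.4}$$

**Proposition 1.** *There is a random variable $\Omega_1\ge0$ with $\mathbb E_\theta\Omega_1\le C$ and the following property. Let $P=\sum_{j<J}P_{j,d_j}$, where $J\ge0$ and the $d_j\in\{d_{j,i}:i\ge0\}$ are arbitrary. With $\Delta=\epsilon^2\big(C\sum_{j<J}2^jd_j+\Omega_1\big)$,*

$$\|P(\theta^\star-\theta)\|^2\le\Delta,\qquad \|\theta^\star-\theta\|^2\le\|\theta-P\theta\|^2+\Delta.$$

PROOF. Fix a block and write $w=\tilde\theta_{j,i}$, $u=Q_{j,i}\theta$, $\tau^2=\mathrm{pen}_{j,i}$ and $w^\star=Q_{j,i}\theta^\star$. We always have $\|w^\star-w\|\le\tau$.

Suppose that $\|w-u\|\le\tau/2$. Then $\|w^\star-u\|\le3\tau/2$. We also have $\|w^\star-u\|\le\|u\|$. Indeed, either $w^\star=0$, or $\|w\|>\tau$ and $2\langle w,u\rangle\ge2\|w\|^2-\tau\|w\|\ge\|w\|^2$.

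Suppose instead that $\|w-u\|>\tau/2$. Then $\|w^\star-u\|\le3\|w-u\|$, and $\zeta_{j,i}>160d_{j,i}$ by (2.3). In both cases,

$$\|Q_{j,i}(\theta^\star-\theta)\|^2\le\min\big(\|Q_{j,i}\theta\|^2,\tfrac94\mathrm{pen}_{j,i}\big)+\epsilon^2\omega_{j,i},$$

where $\omega_{j,i}=18\cdot2^j\zeta_{j,i}\mathbf 1_{\{\zeta_{j,i}>160d_{j,i}\}}$. The bound $\zeta\mathbf 1_{\{\zeta>160d\}}\le48e^{\zeta/24-10d/3}$ gives $\mathbb E_\theta\omega_{j,i}\le C2^je^{-d_{j,i}}$. Thus $\Omega_1=\sum\omega_{j,i}$ has bounded mean.

Sum over the blocks, using the penalty for those in the range of $P$ and $\|Q_{j,i}\theta\|^2$ for the others. Within a band the penalties form a geometric sequence. Finally, $\theta^\star$ has no component orthogonal to all the blocks. □

## 3. A risk hull for first-order methods

Let $\Pi_J$ be the projector on the coordinates with $b_k^2>2^{-J}$, that is, on the bands $j<J$. The next theorem describes all the iterates whose total step length is small compared with $2^J$. On the first $J$ bands they lie close to one random space, on which $\theta^\star$ is accurate. On the other bands they are almost orthogonal to the signal.

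**Theorem 2.** *There are an absolute constant $C_1$ and random orthogonal projectors $P^J=\Pi_JP^J$, $J\ge1$, commuting with every $\Pi_{J'}$, with the following property. For every $\theta\in\ell^2$ there is a random variable $\Omega\ge0$ with $\mathbb E_\theta\Omega\le C_1$ such that, almost surely, with*

$$\Delta_J=\epsilon^2(C_1J2^J+\Omega),$$

*we have for all $J$*

$$\|P^J(\theta^\star-\theta)\|^2\le\Delta_J,\qquad\|\theta^\star-\theta\|^2\le\|\theta-P^J\theta\|^2+\Delta_J. \tag{3.1}$$

*Moreover, for all $h\in\mathcal H$, $J\ge1$ and $0<\eta\le1/10$ such that $T(h)\le\eta2^J$,*

$$\|(\Pi_J-P^J)\hat\theta_h\|\le2\eta(\ell_h+\Delta_J)^{1/2}, \tag{3.2}$$

$$2|\langle\hat\theta_h-\Pi_J\hat\theta_h,\theta\rangle|\le10\eta(\ell_h+\Delta_J). \tag{3.3}$$

We record two consequences, valid under the same conditions. Expanding $\ell_h$ and using (3.3) gives

$$\|\Pi_J\hat\theta_h-\theta\|^2+\|\hat\theta_h-\Pi_J\hat\theta_h\|^2\le(1+10\eta)(\ell_h+\Delta_J). \tag{3.4}$$

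By (3.2) and (3.4),

$$\|\theta-P^J\theta\|\le\|\theta-P^J\hat\theta_h\|\le(1+7\eta)(\ell_h+\Delta_J)^{1/2}.$$

Therefore (3.1) yields

$$\|\theta^\star-\theta\|^2\le(1+20\eta)(\ell_h+\Delta_J)+\Delta_J. \tag{3.5}$$

## 4. Oracle inequalities

**Theorem 3.** *For every $\theta\in\ell^2$, almost surely, for all $h\in\mathcal H$ and $0<\gamma\le1$,*

$$\|\theta^\star-\theta\|^2\le(1+\gamma)\ell_h+C\epsilon^2\big\{\Psi(T(h)/\gamma)+\Omega\big\}.$$

*In particular, (1.4) holds.*

PROOF. Apply (3.5) with $\eta=\gamma/20$ and the least $J$ such that $T(h)\le\eta2^J$. Then $J2^J\le C\Psi(T(h)/\gamma)$. For (1.4), use $\mathbb E_\theta\Omega\le C_1$ and $\Psi(T(h)/\gamma)\ge1$. □

One may prefer to return an iterate, for instance by choosing where to stop conjugate gradients. The hull also provides a criterion for this. Fix $\gamma\in(0,1]$, put $\eta=\gamma/120$, and let $J(h)$ be the least integer with $T(h)\le\eta2^{J(h)}$. Define the observable quantity

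$$U(h)=\|\hat\theta_h\|^2-2\langle\Pi_{J(h)}\hat\theta_h,\theta^\star\rangle+\mathrm{pen}(h),\qquad \mathrm{pen}(h)=4C_1\eta^{-1}\epsilon^2J(h)2^{J(h)}.$$

**Theorem 4.** *Almost surely, $U$ is bounded from below, and for all $h,h'\in\mathcal H$ with $U(h')\le U(h)+\epsilon^2$,*

$$\ell_{h'}\le(1+\gamma)\ell_h+C\gamma^{-1}\epsilon^2\big\{\Psi(T(h)/\gamma)+\Omega\big\}.$$

The criterion can therefore be minimized over any collection of iterates, however this collection depends on the data.

For nonnegative coefficients, a large value of $T(h)$ forces a large loss, provided the spectrum is rich enough. The dependence on $T(h)$ can then be removed.

**Assumption B1**: *The numbers $N_J=2^J\sum_{k:\,b_k^2\le2^{-J}}b_k^2$ satisfy $N_J/J\to\infty$.*

This holds if $b_k\simeq k^{-\beta}$ with $\beta>1/2$, since $N_J\gtrsim2^{J/(2\beta)}$. It also holds if $b_k\simeq\exp(-k^\alpha)$ with $0<\alpha<1/2$, since $N_J\gtrsim J^{1/\alpha-1}$. Introduce the mean loss of the oracle,

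$$\mathcal L(\theta)=\mathbb E_\theta\inf_{h\in\mathcal H_+}\|\hat\theta_h-\theta\|^2.$$

The infimum is measurable, since it can be restricted to rational arrays.

**Corollary 1.** *Suppose that B1 holds. For all $\theta\in\ell^2$, $\epsilon>0$ and $0<\gamma\le1$,*

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le(1+\gamma)\mathcal L(\theta)+C_{A,\gamma}\,\epsilon^2. \tag{4.1}$$

*Let $(h_m)$ be any sequence of random arrays in $\mathcal H_+$, such as the conjugate gradient path. If $\hat m$ minimizes $U(h_m)$ up to $\epsilon^2$, then*

$$\mathbb E_\theta\ell_{h_{\hat m}}\le(1+2\gamma)\,\mathbb E_\theta\inf_m\ell_{h_m}+C_{A,\gamma}\,\epsilon^2. \tag{4.2}$$

*If $b_k\simeq k^{-\beta}$ with $\beta>1/2$, then, with $R=e+\mathcal L(\theta)/\epsilon^2$,*

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le\mathcal L(\theta)+C_A\,\epsilon^2R^{1-\frac1{4\beta+2}}\sqrt{\log R}. \tag{4.3}$$

No smoothness or norm condition is imposed on $\theta$.

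## 5. The size of the remainder

An inequality of the form (1.4), whatever function replaces $\Psi$, forces a risk of order $\epsilon^2$ at $\theta=0$. Under a much weaker constraint at zero, the order of $\Psi$ cannot be reduced.

**Theorem 5.** *There is an absolute constant $T_0$ such that, for all $0<\gamma\le1$ and $T\ge\max(T_0,\gamma^{-2})$, some operator satisfying A1 has the following property. Every estimator $\bar\theta$ with $\mathbb E_0\|\bar\theta\|^2\le\epsilon^2\sqrt T$ satisfies*

$$\sup_\theta\Big\{\mathbb E_\theta\|\bar\theta-\theta\|^2-(1+\gamma)\,\mathbb E_\theta\|TA^\star Y-\theta\|^2\Big\}\ge\frac{\epsilon^2}{32}\Psi(T/\gamma).$$

PROOF. Put $\kappa=2\gamma$ and $n=\lfloor\kappa^{-2}\log T\rfloor$. For $T_0$ large, $n\ge\log T/(8\gamma^2)$. Take $n$ equal singular values, with $b^2=\kappa/((1+\kappa)T)$. Then $nb^2\le\log T/(2\sqrt T)\le1$.

Let $\sigma=\epsilon/b$, and let $\pi$ be the uniform prior on $\{\pm\sigma\sqrt\kappa\}^n$. On its support,

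$$\|\theta\|^2=(1+2\gamma)n\epsilon^2T,\qquad\mathbb E_\theta\|TA^\star Y-\theta\|^2=n\epsilon^2T.$$

The likelihood ratio of the mixture has second moment $\cosh^n\kappa\le e^{n\kappa^2/2}\le\sqrt T$ under $\theta=0$. By the Cauchy–Schwarz inequality, $\mathbb E_\pi\|\bar\theta\|\le\epsilon\sqrt T$.

Since $\|\bar\theta-\theta\|^2\ge\|\theta\|^2-2\|\theta\|\|\bar\theta\|$, the supremum is at least $\epsilon^2T(\gamma n-2\sqrt{3n})$. For $T_0$ large we have $\gamma^2n\ge48$, and this quantity is at least $\epsilon^2T\log T/(16\gamma)$. Finally, $\log(eT/\gamma)\le2\log T$. □

Theorem 5 concerns the worst operator. For power laws, the comparison turns strictly in favor of $\theta^\star$.

**Proposition 2.** *Let $b_k=c_0k^{-\beta}$ and $\theta_k=k^{-\nu}$, with $\beta,\nu>1/2$. Then*

$$\limsup_{\epsilon\to0}\ \mathbb E_\theta\|\theta^\star-\theta\|^2/\mathcal L(\theta)<1.$$

On these signals, no tuning of conjugate gradients, momentum methods or iterated Tikhonov regularization can match (2.4), even with knowledge of $f$.

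We do not claim that the exponent in (4.3), or the additional factor $\gamma^{-1}$ in Theorem 4, is optimal. The results are statistical: $\theta^\star$ uses the singular system and the integrals (2.1), and we make no claim about its computational cost.

## 6. Proofs and technical lemmas

### 6.1. Random spaces of filters

**Proof of Theorem 1.** Integrating an exponential bound over a parameter is the method of mixtures [8]. Here the mixing measure depends on the data, and its Jacobian has to be controlled. The comparison of a random determinant with its mean in Step 3 is in the spirit of [1].

*Step 1: $\mathcal I$ controls the error.* We have

$$\chi(t)^2\chi(-t)^2=\frac{1+2t^2+9t^4}{1+2t^2+t^4}\ge1.$$

Replace $u$ by $-u$ in $\mathcal I(v')$ and apply the Cauchy–Schwarz inequality:

$$\sqrt{\mathcal I(v)\mathcal I(v')}\ge\int_{Vz}e^{\frac12\langle u,v'-v\rangle-\frac32\|u\|^2}du=(2\pi/3)^{d/2}e^{\|P(v-v')\|^2/24}.$$

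Since $\mathcal I(\hat\mu)\le\mathcal I(P\mu)=\mathcal I(\mu)$, it follows that

$$e^{\|\hat\mu-P\mu\|^2/24}\le(3/2\pi)^{d/2}\,\mathcal I(\mu). \tag{6.1}$$

By the Cauchy–Binet formula, the map $\lambda\mapsto\lambda z$ from $V$ to $Vz$ has Jacobian $\sqrt{D(z)}$, where

$$D(z)=\sum_{B\subset\{1,\dots,n\},\,|B|=d}c_B\prod_{k\in B}z_k^2$$

and the $c_B\ge0$ are deterministic. Hence $\mathbb E\,\mathcal I(\mu)=\int_VG(\lambda)\,d\lambda$, with

$$G(\lambda)=\mathbb E\Big[\sqrt{D(z)}\prod_k\chi(\lambda_k)\,e^{\lambda_kz_k(z_k-\mu_k)-\frac32\lambda_k^2z_k^2}\Big].$$

*Step 2: a comparison in one coordinate.* Fix $\lambda$ and $k$. Write $t=\lambda_k$, $a=\mu_k$, and

$$p=(1-t)^2+2t^2,\qquad q=1+t^2,\qquad w=a^2t^2/(4q).$$

Then $\chi(t)^2=p/q$ and $q/2\le p\le4q$. Let $\varphi$ be the standard normal density. Completing the square shows that

$$\chi(t)\,e^{ty(y-a)-\frac32t^2y^2}\varphi(y-a)$$

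is $Z_k$ times the density of $\mathcal N((1-t)a/p,\,1/p)$. The mass $Z_k$ and the second moment $M_k$ of this law satisfy

$$Z_k=q^{-1/2}e^{-a^2t^2/p}\le q^{-1/2}e^{-w},\qquad M_k\le\frac{1+a^2}p\le\frac{2(1+a^2)}q.$$

In the same way, $e^{-t^2y^2/2}\varphi(y-a/2)$ is $Z_k'$ times the density of $\mathcal N(a/(2q),\,1/q)$, with

$$Z_k'=q^{-1/2}e^{-w/2},\qquad M_k'=\frac1q\Big(1+\frac{a^2}{4q}\Big).$$

Since $a^2=a^2/q+4w$, we have $1+a^2\le4(1+w)(1+a^2/(4q))$. Thus $M_k\le8(1+w)M_k'$. Using $(1+w)e^{-w}\le1$, we obtain

$$Z_k\le Z_k',\qquad Z_k^2M_k\le8(Z_k')^2M_k'. \tag{6.2}$$

*Step 3: the Jacobian.* Put $\bar D=\sum_Bc_B\prod_{k\in B}M_k'$. Jensen's inequality and (6.2) give

$$G(\lambda)\le\prod_kZ_k\,\Big(\sum_Bc_B\prod_{k\in B}M_k\Big)^{1/2}\le8^{d/2}\,\bar D^{1/2}\prod_kZ_k'.$$

Let $\mathbb E'$ refer to the product of the second family of Gaussian laws in Step 2. The numbers $\pi_B=\bar D^{-1}c_B\prod_{k\in B}M_k'$ sum to one. By concavity of the square root,

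$$\mathbb E'\sqrt{D(z)/\bar D}\ \ge\ \sum_B\pi_B\prod_{k\in B}\frac{\mathbb E'|z_k|}{\sqrt{M_k'}}\ \ge\ 3^{-d/2}.$$

The last step uses Hölder's inequality and $\mathbb Ey^4\le3(\mathbb Ey^2)^2$, which holds for every Gaussian variable $y$. Consequently,

$$G(\lambda)\le24^{d/2}\,\mathbb E_{z\sim\mathcal N(\mu/2,I_n)}\Big[\sqrt{D(z)}\,e^{-\|\lambda z\|^2/2}\Big].$$

For almost every $z$, the expression in brackets has integral $(2\pi)^{d/2}$ over $V$. Hence $\mathbb E\,\mathcal I(\mu)\le(48\pi)^{d/2}$. By (6.1), the left side of (2.2) is at most $72^{d/2}\le9^d$.

The second assertion follows from Jensen's inequality and $\|\hat\mu-\mu\|^2=\|\mu-P\mu\|^2+\|\hat\mu-P\mu\|^2$. □

### 6.2. Residual functions

**Lemma 1.** *Let $h\in\mathcal H$ and $T=T(h)$. Then $\hat\theta_h=((1-r(b_k^2))x_k)_k$ for a rational function $r=F/G$ with the following properties.*

1. *$F$ is a real polynomial with $F(0)=1$ and $|F(s)|\le e^{T|s|}$ on $\mathbb C$.*
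2. *$G(s)=\prod_l(1+\tau_ls)$, with $\tau_l\ge0$ and $\sum_l\tau_l\le T$.*
3. *For $|s|<1/T$, $1-r(s)=\sum_{i\ge1}c_is^i$, with $|c_i|\le T^i$ and $c_1=\sum_{l,i}h_{l,i}$.*

PROOF. Put $\tau_l=h_{l,l+1}$, $t_l=\sum_{i\le l}|h_{l,i}|$ and $T_l=\sum_{i<l}(t_i+\tau_i)$. By (1.3), $f_l=(1-r_l(b^2))x$, where $r_0=1$ and

$$(1+\tau_ls)\,r_{l+1}=r_l-s\sum_{i\le l}h_{l,i}r_i.$$

For power series, write $u\preceq v$ if each coefficient of $u$ is bounded in modulus by the corresponding coefficient of $v$. By induction, $r_l\preceq(1-T_ls)^{-1}$, because

$$\frac{1+t_ls}{(1-T_ls)(1-\tau_ls)}\preceq\frac1{1-T_{l+1}s}.$$

Differentiating the recursion at zero gives $c_1$.

Next put $G_l=\prod_{i<l}(1+\tau_is)$ and $F_l=G_lr_l$. Then $F_{l+1}=F_l-s\sum_{i\le l}h_{l,i}F_iG_l/G_i$. If $F_i\preceq e^{T_is}$ for all $i\le l$, then $F_iG_l/G_i\preceq e^{T_ls}$. Hence $F_{l+1}\preceq(1+t_ls)e^{T_ls}\preceq e^{T_{l+1}s}$. □

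The next approximation has a small *relative* error. This is what makes our bounds independent of $\|\theta\|$. The proof is a classical minimum modulus argument (see [13]).

**Lemma 2.** *Let $r$ be as in Lemma 1, $a>0$ and $0<\delta<1$. There is a real polynomial $p$ of degree at most $C_0(Ta+\log(2/\delta))$, with $C_0$ absolute, such that $|p-r|\le\delta|r|$ on $[a/2,a]$.*

PROOF. Rescale so that $a=1$, replacing $T$ by $Ta$. It suffices to approximate $F$ and $1/G$ with relative error $\delta/3$, and to multiply the approximants.

Let $s_1,\dots,s_n$ be the zeros of $F$ in $\{|s|\le4\}$, with multiplicity. Jensen's formula on $\{|s|\le8\}$ gives $n\log2\le8T$. The polynomial $F_0=\prod_i(1-s/s_i)$ is real, and $|F_0|\ge1$ on $\{|s|=8\}$. Therefore $F_1=F/F_0$ satisfies $|F_1|\le e^{8T}$ on $\{|s|\le8\}$.

The function $8T-\log|F_1|$ is nonnegative and harmonic on $\{|s|<4\}$, and equals $8T$ at zero. Harnack's inequality gives $|F_1|\ge e^{-8T}$ on $\{|s|\le1\}$. By Cauchy's estimates, the Taylor polynomial of $F_1$ of degree $L$ has relative error at most $e^{16T}8^{-L}$ there. Multiplying it by $F_0$ gives the approximation of $F$.

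Finally, $|1/G|\le1$ on $\{|s-1|\le1\}$, and $1/G\ge e^{-T}$ on $[1/2,1]$. The Taylor polynomial of $1/G$ at $1$, of degree $L$, has relative error at most $e^T2^{-L}$ on that interval. In both cases, $L$ of order $T+\log(2/\delta)$ is enough. □

### 6.3. Proofs of Theorems 2 and 4

**Proof of Theorem 2.** For $j<J$, let $d_j$ be the least element of $\{d_{j,i}:i\ge1\}$ exceeding $C_0(2^{J-j}+\log(2\cdot8^J))$. Put $P^J=\sum_{j<J}P_{j,d_j}$. Since $d_j\le C(2^{J-j}+J)$,

$$\sum_{j<J}2^jd_j\le CJ2^J.$$

We take $\Omega=\Omega_1+\Omega_2+\Omega_3$, where the last two terms are defined below, and $C_1$ large enough. Proposition 1 gives (3.1).

Let now $T=T(h)\le\eta2^J$. Apply Lemma 2 on each band $j<J$, with $a=2^{-j}$ and $\delta=8^{-J}$. The restriction of $(1-p(b^2))x$ to $I_j$ belongs to $\mathcal K_{j,d_j}$, and $r(b^2)x=x-\hat\theta_h$. Thus

$$\|(\Pi_J-P^J)\hat\theta_h\|\le8^{-J}\|\Pi_J(x-\hat\theta_h)\|\le8^{-J}\big(\ell_h^{1/2}+\|\Pi_J(\sigma\xi)\|\big).$$

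By A1, at most $2^J$ indices satisfy $b_k^2>2^{-J}$. Hence $\mathbb E\|\Pi_J(\sigma\xi)\|^2\le\epsilon^24^J$, and

$$\Omega_2=\epsilon^{-2}\sum_J16^{-J}\|\Pi_J(\sigma\xi)\|^2$$

has bounded mean. Since $T\ge1$, we have $2^{-J}\le\eta$. The preceding bound is therefore at most $\eta(\ell_h^{1/2}+\epsilon\Omega_2^{1/2})$, which proves (3.2).

For (3.3), all sums over $k$ are restricted to $b_k^2\le2^{-J}$. Put $B=\sum_k\theta_k^2$. For $i\ge1$ we can write

$$\sum_kb_k^{2i}\sigma_k\theta_k\xi_k=\epsilon\,2^{J/2-Ji}B^{1/2}\,\Gamma_{J,i},$$

where $\Gamma_{J,i}$ is centered Gaussian with variance at most one. It does not depend on $h$. Let $W_J=\sum_{i\ge1}10^{1-i}|\Gamma_{J,i}|$. The weights sum to less than $2$, so Jensen's inequality gives $\mathbb Ee^{W_J^2/16}\le\sqrt2$. Hence

$$\Omega_3=\sum_J2^J(W_J^2-16J)_+$$

has bounded mean, and $\epsilon^22^JW_J^2\le\Delta_J$.

Let $X$ be the left side of (3.3). By Lemma 1, $|1-r(b_k^2)|\le2\eta$ and $|c_i|2^{-Ji}\le\eta^i\le\eta10^{1-i}$. We may exchange the sums over $i$ and $k$, because $\sum_kb_k|\theta_k\xi_k|<\infty$ almost surely. This gives

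$$X\le4\eta B+2\eta\,\epsilon2^{J/2}B^{1/2}W_J\le5\eta B+\eta\Delta_J.$$

The loss on these coordinates is at least $B-X$, so $B\le\ell_h+X$. Since $5\eta\le1/2$, we conclude that $X\le10\eta\ell_h+2\eta\Delta_J$. □

**Proof of Theorem 4.** Put $v_h=\Pi_{J(h)}\hat\theta_h$. Then

$$U(h)+\|\theta\|^2=\ell_h+2\langle\hat\theta_h-v_h,\theta\rangle-2\langle v_h,\theta^\star-\theta\rangle+\mathrm{pen}(h). \tag{6.3}$$

Take arbitrary $h,h'$, and set $J=\max(J(h),J(h'))$ and $S=\ell_h+\ell_{h'}+\Delta_J$. By (3.3), the second term on the right of (6.3) is at most $10\eta S$ in modulus, and the same holds for $h'$.

Note that $v_h-P^Jv_h=\Pi_{J(h)}(\Pi_J-P^J)\hat\theta_h$. From (3.4), (3.2) and (3.5) respectively,

$$\|v_h-v_{h'}\|\le3\sqrt S,\qquad\|(I-P^J)(v_h-v_{h'})\|\le4\eta\sqrt S,\qquad\|\theta^\star-\theta\|\le2\sqrt S.$$

Split the next inner product along $P^J$ and use (3.1):

$$2|\langle v_h-v_{h'},\theta^\star-\theta\rangle|\le6\sqrt{S\Delta_J}+16\eta S\le19\eta S+3\Delta_J/\eta.$$

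Now subtract the two identities (6.3). We have $39\eta\le\gamma/3$ and $4\Delta_J/\eta\le\mathrm{pen}(h)+\mathrm{pen}(h')+4\epsilon^2\Omega/\eta$. Therefore

$$(1-\tfrac\gamma3)\ell_{h'}\le(1+\tfrac\gamma3)\ell_h+U(h')-U(h)+2\,\mathrm{pen}(h)+4\epsilon^2\Omega/\eta.$$

Fixing $h$ shows that $U$ is bounded from below. The stated inequality follows from $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$. □

### 6.4. Nonnegative coefficients

**Lemma 3.** *Suppose that B1 holds. There is a random variable $\Omega'\ge0$, with $\mathbb E_\theta\Omega'\le C_A$, such that for all $h\in\mathcal H_+$,*

$$2^JN_J\le C\ell_h/\epsilon^2+\Omega',$$

*where $J$ is the least integer with $T(h)\le2^J/10$.*

PROOF. If $T(h)=1$, the left side is bounded by a constant. Otherwise $c_1=T(h)=T>2^J/20$, and Lemma 1 gives $1-r(s)\ge Ts/2$ for $0\le s\le2^{-J}$. Hence

$$\|\hat\theta_h-\Pi_J\hat\theta_h\|^2\ge\frac{\epsilon^22^J}{1600}\,S_J,\qquad S_J=\sum_{k:\,b_k^2\le2^{-J}}2^Jb_k^2\,(x_k/\sigma_k)^2.$$

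For a Gaussian variable $y$ of variance one and $0\le t\le1$, we have $\mathbb Ee^{-ty^2}\le(1+2t)^{-1/2}\le e^{-t/2}$. Thus $\mathbb E_\theta e^{-S_J}\le e^{-N_J/2}$, and

$$\Omega_4=\sum_J2^J(N_J/2-J-S_J)_+$$

has mean at most $\sum_J2^Je^{-J}$. By (3.4) with $\eta=1/10$,

$$2^JN_J\le C\big(\ell_h/\epsilon^2+J2^J+\Omega+\Omega_4\big).$$

Under B1, $CJ2^J\le2^JN_J/2+C_A$ for all $J$. □

**Proof of Corollary 1.** Let $J$ be as in Lemma 3. By B1, for every $\kappa>0$,

$$\gamma^{-1}\Psi(T(h)/\gamma)\le C_\gamma J2^J\le\kappa2^JN_J+C_{A,\gamma,\kappa}.$$

Insert this bound and Lemma 3 in Theorems 3 and 4, with $\kappa$ a small multiple of $\gamma$. Take the infimum over the arrays, then the expectation. This gives (4.2), and also (4.1) after halving $\gamma$.

If $b_k\simeq k^{-\beta}$, Lemma 3 yields

$$T(h)\le C_A(\ell_h/\epsilon^2+\Omega')^a,\qquad a=\frac{2\beta}{2\beta+1}. \tag{6.4}$$

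Put $X=1+R^{-1}(\inf_{\mathcal H_+}\ell_h/\epsilon^2+\Omega')$, so that $\mathbb E_\theta X\le C_A$. We have $\Psi(uv)\le\Psi(u)\Psi(v)$ for $u,v\ge1$, and $\Psi(X^a)\le C_AX$. Theorem 3 then gives

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le\mathcal L(\theta)+\epsilon^2\big\{\gamma R+C_A\Psi(R^a/\gamma)\big\}.$$

The choice $\gamma=\min(1,(R^{a-1}\log R)^{1/2})$ proves (4.3). □

**Proof of Proposition 2.** Define the real number $N$ by $\epsilon=c_0N^{-\beta-\nu}$. With $u=k/N$, we have $\theta_k=N^{-\nu}u^{-\nu}$ and $\sigma_k=N^{-\nu}u^\beta$. Consider the functional

$$\mathcal E(\rho)=\int_0^\infty\Big[\rho(u^{-2\beta})^2u^{-2\nu}+\big(1-\rho(u^{-2\beta})\big)^2u^{2\beta}\Big]du.$$

Among continuous functions on $(0,\infty)$, its unique minimizer is $\rho_0(s)=(1+s^p)^{-1}$, where $p=1+\nu/\beta>1$. The minimum is finite.

We first bound the risk of $\theta^\star$. Fix $M>1$ and $\delta>0$. On the bands meeting $[N/M,MN]$, the variable $s=u^{-2\beta}$ stays in a fixed compact interval. On these bands take as filter a fixed polynomial in $s$ that is within $\delta$ of $1-\rho_0$. Take the filter $1$ on earlier bands and $0$ on later ones. By Proposition 1, the risk of $\theta^\star$ exceeds the risk of this filter by at most $O(\epsilon^2N^{2\beta}\log N)=o(N^{1-2\nu})$. Let $\epsilon\to0$, then $\delta\to0$, then $M\to\infty$. Convergence of Riemann sums gives

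$$\limsup_{\epsilon\to0}N^{2\nu-1}\,\mathbb E_\theta\|\theta^\star-\theta\|^2\le\mathcal E(\rho_0).$$

For the oracle, use the same variables $\xi_k$ for all $\epsilon$. Take a sequence $\epsilon\to0$ along which $N^{2\nu-1}\mathcal L(\theta)$ tends to its lower limit. After extraction, $\Omega'/N^{2\beta+1}\to0$ almost surely. Fix a realization for which this holds, together with the strong laws of large numbers for $(\xi_k)$ and $(\xi_k^2)$. We claim that

$$\liminf N^{2\nu-1}\inf_{h\in\mathcal H_+}\ell_h>\mathcal E(\rho_0). \tag{6.5}$$

If the left side is finite, choose a subsequence and arrays that attain it. By (6.4), $T(h)=O(N^{2\beta})$. By Lemma 1 and Montel's theorem, after a further extraction, $F(c_0^2N^{-2\beta}\,\cdot)$ and $G(c_0^2N^{-2\beta}\,\cdot)$ converge locally uniformly to entire functions equal to one at zero. By Hurwitz's theorem, the quotient $\rho$ of the limits is holomorphic on $\mathbb C\setminus(-\infty,0]$.

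Restrict the loss to $N/M\le k\le MN$, apply the strong laws, and let $M\to\infty$. This shows that the left side of (6.5) is at least $\mathcal E(\rho)$. The continuation of $\rho_0$ has a pole at $e^{i\pi/p}$, which lies outside $(-\infty,0]$. Hence $\rho\ne\rho_0$ on $(0,\infty)$, and (6.5) follows.

Fatou's lemma now gives $\liminf N^{2\nu-1}\mathcal L(\theta)>\mathcal E(\rho_0)$. □
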